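# The restricted isometry price of convexity in the zero norm based analysis model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$ analysis model recovers every image with at most $s$ nonzero transform coefficients once the forward operator is a restricted isometry on the images with at most $2s$ of them. We study how much larger this order must be for a convex regularizer chosen independently of the forward operator. For the gradient of a square image with $n=4^J$ pixels and $\sqrt n\le s\le n$, the optimal order is $s\log(en/s)$ up to constants, and an explicit total variation of order one half attains it. For tight frames the optimal worst-case order is $s^2$, and the lower bound holds for frames with polynomially many rows. For an arbitrary transform or dictionary with $p$ elements, order $O(s^2\log(ep/s))$ suffices. These recovery guarantees are deterministic, uniform and stable. The regularizers for general frames and transforms are not claimed to be efficiently computable.

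Keywords: L0 optimization, analysis model, convex regularization, restricted isometry property, tight frames

## 1. Introduction

Image reconstruction estimates an image $v\in\mathbb R^n$ from data $u_0\approx Av$, where the forward operator $A$ usually has a large kernel. A variational model supplies the missing information through a regularizer:
$$\min_u f(Au,u_0)+\lambda R(u).\tag{1}$$
Convex choices such as total variation [1] are the most common, but counting nonzero coefficients often preserves edges better [2]. For a transform $W\in\mathbb R^{p\times n}$, Song *et al* [3] proposed
$$\min_u \tfrac12\|Au-u_0\|^2+\lambda\|Wu\|_0+\tfrac\beta2\|Wu\|^2\tag{2}$$
and reported better reconstructions than with the convex models they tested. Their theory, like that of [4], concerns convergence to stationary points. It does not say whether $\|Wu\|_0$ has an advantage over every convex regularizer, or only over the familiar ones.

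The restricted isometry property (RIP) makes this question precise. Let $\Sigma_s=\{u:\|Wu\|_0\le s\}$. Following [5], let $\delta_t(A)$ be the least $\delta\ge0$ such that
$$(1-\delta)\|u\|^2\le\|Au\|^2\le(1+\delta)\|u\|^2\qquad\text{for all }u\in\Sigma_t .$$
If $\delta_{2s}(A)<1$, the triangle inequality shows that a minimizer $\hat u$ of $\|Au-u_0\|$ over $\Sigma_s$ satisfies
$$\|\hat u-v\|\le 2(1-\delta_{2s})^{-1/2}\|Av-u_0\|\qquad\text{for all }v\in\Sigma_s.\tag{3}$$
Likewise, if $u_0=Av$ and $\beta\|Wv\|^2<2\lambda$, global minimizers of (2) lie in $\Sigma_s$ and tend to $v$ as $\lambda\to0$. Thus order $2s$ suffices for the non-convex model, whatever $W$ is. We ask which order $t$ allows a convex regularizer, depending on $W$ and $s$ but not on $A$, to give a bound like (3).

For $W=I$, the $\ell_1$-norm works at order $2s$ when $\delta_{2s}<1/\sqrt2$ [6]. The standard results for other transforms assume an isometry on a different set: sparse combinations of frame vectors for tight frames [7], and Haar-sparse images for total variation [8]. Greedy methods use the RIP on the model itself, but need near-optimal projections onto it [5, 9]. Atomic norms give convex programs for general models, with guarantees that depend on the Gaussian widths of their descent cones [10].

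The closest works are those of Traonmilin, Gribonval and Vaiter [11, 12]. They attach an admissible RIP constant to a model and a regularizer, ask for the best convex regularizer, and identify it for sparse vectors and low-rank matrices. Lower bounds are known for particular regularizers [13, 14], for combinations of prescribed norms [15], and for convex penalties under product priors in the proportional regime [16]. We are not aware of an earlier convex RIP guarantee valid for every transform, or of a superlinear lower bound on the order valid for every convex regularizer.

The contributions of this paper are the following.

- For every $W$ and $s$, one convex regularizer gives uniform stable recovery under the RIP of order $O(s^2\log(ep/s))$. The RIP constant may be any prescribed number below one, and the implied constant depends on that number. For tight frames, order $O(s^2)$ suffices (theorems 3.3 and 3.4).
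- The quadratic order is necessary. There are tight frames, and also invertible transforms, of size polynomial in $s$ for which every convex regularizer fails for some $A$ with $\delta_t(A)=O(t/s^2)$ for all $t\ge s$ (theorem 4.4). For these frames, $O(\log s)$ Gaussian measurements give (3), while every fixed convex regularizer needs $\Omega(s)$ (theorem 4.5).
- For the image gradient with $n=4^J$ and $\sqrt n\le s\le n$, the optimal order is $\Theta(s\log(en/s))$. A total variation of order one half attains it through a convex program of polynomial size (theorems 3.7 and 4.1).

Section 2 defines the convex models. Section 3 proves the recovery guarantees, section 4 proves the lower bounds, and section 5 concludes.

## 2. Proposed approach

Throughout, $\|\cdot\|$ is the Euclidean norm, $[q]=\{1,\dots,q\}$, and $c,C$ denote positive absolute constants. We fix $\varepsilon\in(0,1)$. A tight frame is a matrix with $W^\top W=I$.

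**Definition 2.1.** A *model* is a finite union $\Sigma$ of linear subspaces of $\mathbb R^n$.

- $\Sigma^{(j)}$ is the set of sums of $j$ elements of $\Sigma$. In particular, $\Sigma_s^{(j)}\subseteq\Sigma_{js}$.
- $\delta(A,\Sigma)$ is the least $\delta\ge0$ with $\big|\|Au\|^2-\|u\|^2\big|\le\delta\|u\|^2$ on $\Sigma$. Thus $\delta_t(A)=\delta(A,\Sigma_t)$.

### 2.1. The convex model

We use an unsquared fidelity, as in [17], so that the noise level need not be known:
$$\min_u\ \|Au-u_0\|+R(u).\tag{4}$$

**Definition 2.2.** Let $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex.

- $R$ is a *surrogate* of $\Sigma$ relative to a model $\Sigma'$ if the following holds for every $u_0$ and every $A$ with $\delta=\delta(A,\Sigma')<(1-\varepsilon)^2$. Problem (4) has a minimizer, and each minimizer $\hat u$ satisfies
$$\|\hat u-v\|\le\frac{2}{1-\varepsilon-\sqrt\delta}\,\|Av-u_0\|\qquad\text{for all }v\in\Sigma.\tag{5}$$
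If $\Sigma=\Sigma_s$ and $\Sigma'=\Sigma_t$, we call $R$ a surrogate of *order* $t$.
- $R$ *fails* at $v$ for $A$ if some $u\ne v$ satisfies $Au=Av$ and $R(u)\le R(v)$.

If $R$ fails at $v$, no choice of $f$ and $\lambda>0$ makes $v$ the unique minimizer of (1).

### 2.2. Regularizers for general transforms

For a seminorm $\rho$ on $\operatorname{span}\Sigma$, define
$$\rho^\Sigma(u)=\inf\Big\{\sum_i\rho(u_i):\ u=\sum_iu_i,\ u_i\in\Sigma\Big\},$$
where the sums are finite. This is an atomic gauge in the sense of [10]. It is a seminorm on $\operatorname{span}\Sigma$, equals $+\infty$ elsewhere, and agrees with $\rho$ on $\Sigma$.

We write $N_\Gamma$ for the gauge obtained from the Euclidean norm and a model $\Gamma$. Note that $N_\Gamma(h)\ge\|h\|$.

For a tight frame we propose
$$R=\rho^{\Sigma_s},\qquad \rho(u)=\varepsilon s^{-1/2}\|Wu\|_1.\tag{6}$$
For other models, $\rho$ will be supplied by lemma 3.5.

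### 2.3. A regularizer for the image gradient

Consider $\nu\times\nu$ images with $\nu=2^J$ and $n=\nu^2$.- The operator $\nabla$ takes differences of horizontally and vertically adjacent pixels.
- For $\nu\le s\le n$, put $B_s=s\log(en/s)$.

We propose
$$R=\frac{\varepsilon}{16\sqrt{B_s}}\,\mathrm{TV}_{1/2},\qquad \mathrm{TV}_{1/2}(u)=\sum_Q|Q|^{-5/4}\sum_{x,y\in Q}|u_x-u_y|,\tag{7}$$
where $Q$ ranges over the dyadic squares and $|Q|$ counts pixels. This is a dyadic $W^{1/2,1}$ seminorm, and a nonlocal total variation in the spirit of [18]. With this choice, (4) is a second-order cone program of polynomial size.

## 3. Recovery analysis

All our guarantees come from one inequality, for a suitable model $\Gamma$:
$$(1-\varepsilon)N_\Gamma(h)\le\|h\|+R(v+h)-R(v)\qquad(v\in\Sigma,\ h\in\operatorname{dom}R).\tag{8}$$
It plays the role that the sparse representation of a polytope plays for the $\ell_1$-norm in [6].

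**Lemma 3.1.** *Let $R$ be a seminorm on a subspace containing $\Sigma$, and $+\infty$ elsewhere. If (8) holds, then $R$ is a surrogate of $\Sigma$ relative to $\Gamma^{(2)}$.*

**Proof.** Let $\delta=\delta(A,\Gamma^{(2)})$. Polarization gives
$$|\langle Aa,Ab\rangle-\langle a,b\rangle|\le\delta\|a\|\|b\|\qquad(a,b\in\Gamma).$$
Expanding any decomposition of $h$ into elements of $\Gamma$, we get $\|h\|^2\le\|Ah\|^2+\delta N_\Gamma(h)^2$. Hence $\|h\|\le\|Ah\|+\sqrt\delta N_\Gamma(h)$, and (8) yields
$$(1-\varepsilon-\sqrt\delta)\|h\|\le\|Ah\|+R(v+h)-R(v).$$
The case $v=0$ shows that (4) is coercive, so a minimizer $\hat u$ exists. For $h=\hat u-v$, the right-hand side is at most
$$\|A\hat u-u_0\|+R(\hat u)-R(v)+\|Av-u_0\|\le2\|Av-u_0\|.\qquad\square$$

The next lemma uses the vertex count familiar from representer theorems [19]. We apply it to all vertices of a polytope at once.

**Lemma 3.2.** *Let $v+h=\sum_{i=1}^Iu_i$ with $v,u_i\in\Sigma$, and let $\Lambda:\mathbb R^I\to\mathbb R^r$ be linear. Write $h_\alpha=\sum_i\alpha_iu_i-v$. If $\|h_\alpha\|\le a$ whenever $\alpha\ge0$ and $\Lambda\alpha=\Lambda\mathbf 1$, then $N_{\Sigma^{(r+2)}}(h)\le a$.*

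**Proof.** The polytope $\{\alpha\ge0:\Lambda\alpha=\Lambda\mathbf1,\ \sum_i\alpha_i=I\}$ contains $\mathbf 1$, and its vertices have at most $r+1$ nonzero entries. So $h=h_{\mathbf1}$ is a convex combination of vectors $h_\alpha\in\Sigma^{(r+2)}$ of norm at most $a$. $\square$

### 3.1. Tight frames

**Theorem 3.3.** *For every tight frame $W$ and every $s\ge1$, the regularizer (6) is a surrogate of order $14s^2/\varepsilon^2$.*

**Proof.** Let $v\in\Sigma_s$, $S=\operatorname{supp}Wv$, and $v+h=\sum_iu_i$ with $u_i\in\Sigma_s$. Give each coordinate $l\notin S$ the mass $\sum_i|(Wu_i)_l|$, and let $b$ be the total mass. Then
$$b\le\sum_i\|Wu_i\|_1-\|(Wv+Wh)_S\|_1\le\sum_i\|Wu_i\|_1-\|Wv\|_1+\sqrt s\|h\|.\tag{9}$$
Put $m=\lceil2s/\varepsilon^2\rceil$ and $\Gamma=\Sigma_s^{(s+m+3)}$. We claim that
$$N_\Gamma(h)\le\|h\|+\varepsilon b/\sqrt s.\tag{10}$$

If $b=0$, then $h\in\Sigma_s$ and (10) holds. Otherwise, call a coordinate outside $S$ heavy if its mass is at least $b/m$. Greedily split the other coordinates outside $S$ into groups of mass less than $2b/m$, all but one having mass at least $b/m$. The heavy coordinates and the groups number at most $m+1$ in total.

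Let $\Lambda\alpha$ record

- $\sum_i\alpha_i(Wu_i)_l$ for each $l$ that is heavy or in $S$;
- $\sum_i\alpha_i\|(Wu_i)_g\|_1$ for each group $g$.

These are at most $s+m+1$ numbers. Suppose that $\alpha\ge0$ and $\Lambda\alpha=\Lambda\mathbf1$. Then $Wh_\alpha$ agrees with $Wh$ on $S$ and on the heavy coordinates. On each group, its Euclidean norm is at most the mass of that group. By tightness,
$$\|h_\alpha\|^2\le\|h\|^2+2b^2/m,$$
and lemma 3.2 gives (10).

Insert (9) into (10) and take the infimum over decompositions. This gives
$$N_\Gamma(h)\le(1+\varepsilon)\|h\|+R(v+h)-R(v),$$
which implies (8) because $\|h\|\le N_\Gamma(h)$. Since $s+m+3\le7s/\varepsilon^2$, lemma 3.1 completes the proof. $\square$

### 3.2. Arbitrary transforms

Without tightness, $\|Wh\|$ need not be comparable to $\|h\|$. We therefore replace the coordinates in the last proof by auxiliary Gaussian functionals. The operator $A$ remains arbitrary and deterministic.

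**Theorem 3.4.** *The following statements hold.*

(a) *Every union $\Sigma$ of $M$ subspaces of dimension at most $k$, where $k\ge1$, has a surrogate relative to $\Sigma^{(j)}$ for some $j\le18(k+\log M)/\varepsilon^2$.*

(b) *For every $W\in\mathbb R^{p\times n}$ and $1\le s\le p$, there is a surrogate of order $36\,\varepsilon^{-2}s^2\log(ep/s)$. The same holds for the synthesis models $\{Dx:\|x\|_0\le s\}$ of every dictionary $D\in\mathbb R^{n\times p}$.*

We need two lemmas. In both, we work in $\mathcal H=\operatorname{span}\Sigma$, and $z$ has the standard Gaussian law $\gamma$ on $\mathcal H$.

The first lemma is auxiliary. It combines power diagrams with prescribed masses [20] and Talagrand's inequality [21]. The latter states that any law $\mu$ has a coupling $(a,z)$ with $\gamma$ such that $\mathbb E\|a-z\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$. In dimension $k$, for $a\sim\mu$ and any set $G$ of positive measure, it implies
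$$\mathbb E\|a\|^2\le2k+4\,\mathrm{KL}(\mu\|\gamma),\qquad\mathbb E\operatorname{dist}^2(z,G)\le2\log\frac1{\gamma(G)}.\tag{11}$$

**Lemma 3.5.** *For $\Sigma$ as in theorem 3.4(a), put $B=4(k+\log M)$. There is a seminorm $\rho$ on $\mathcal H$ such that $\mathbb E\operatorname{dist}(z,\partial\rho(v))\le\sqrt B$ for all $v\in\Sigma$.*

**Proof.** *Step 1: an average bound on finite sets.* Let $F\subset\Sigma$ be finite. For $r\in\mathbb R^F$ and $v\in F$, define
$$C_v(r)=\{\xi:\langle\xi,v\rangle-r_v\ge\langle\xi,w\rangle-r_w\ \ \forall w\in F\},\qquad f_v(r)=\mathbb E\operatorname{dist}^2(z,C_v(r)).$$
Each $f_v$ is convex with values in $[0,\infty]$, because the defining inequalities are linear in $(\xi,r)$.

Any positive masses $\pi_v$ summing to one can be realized as $\gamma(C_v(r))$. Indeed, the convex function
$$r\mapsto\mathbb E\max_v(\langle z,v\rangle-r_v)+\sum_v\pi_vr_v$$
is coercive modulo constants, and its partial derivatives are $\pi_v-\gamma(C_v(r))$.

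Split $F$ into $M'\le M$ nonempty classes, each contained in one of the subspaces. Given a positive probability vector $\mu$ on $F$, choose $r$ so that $\gamma(C_v)=\mu_v/(M'\mu(F'))$ for $v$ in each class $F'$.

Fix a class $F'$ with subspace $V$, and put $G=\bigcup_{v\in F'}C_v$. For almost every $a\in V$, the expression $\langle a,v\rangle-r_v$ has a unique maximizer $v(a)$ in $F'$, and
$$G\cap(a+V^\perp)\subseteq C_{v(a)}.$$
Let $g(a)$ be the Gaussian measure of this slice in $V^\perp$. Draw $a$ with density $M'g$ relative to the Gaussian measure on $V$. Then $v(a)$ has law $\mu(\cdot\,|F')$, and the relative entropy of $a$ is $H=\mathbb E\log(M'g(a))\le\log M'$. Applying (11) in $V$ and in $V^\perp$ gives
$$\mathbb Ef_{v(a)}(r)\le k+\mathbb E\|a\|^2+2\,\mathbb E\log\frac1{g(a)}\le3k+4H+2(\log M'-H)\le B-1.$$
Averaging over the classes, we obtain $\sum_v\mu_vf_v(r)\le B-1$.

*Step 2: a uniform bound on finite sets.* Some $r$ satisfies $f_v(r)<B$ for all $v\in F$. Otherwise, separation of convex sets gives a probability vector $\mu$ with $\sum_v\mu_vf_v(r)\ge B$ whenever all $f_v(r)$ are finite. As $f_v\ge0$, mixing $\mu$ with a small multiple of the uniform vector contradicts step 1.

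*Step 3: passage to the limit.* Exhaust a countable dense subset $F_\infty$ of $\Sigma$ by finite sets. The distance functions of the cells from step 2 are 1-Lipschitz and bounded in $L^2(\gamma)$. Along a diagonal subsequence, they converge locally uniformly to the distance functions of nonempty closed sets $C_v$, $v\in F_\infty$. By Fatou's lemma and the defining inequalities of the cells,
$$\mathbb E\operatorname{dist}^2(z,C_v)\le B,\qquad\langle\xi-\xi',v-w\rangle\ge0\quad(\xi\in C_v,\ \xi'\in C_w).\tag{12}$$

Let $K$ be the closed convex hull of all these sets, and let $K_v$ be the set of maximizers of $\langle\cdot,v\rangle$ on $K$. Given $v\in\Sigma$, choose $v_i\in F_\infty$ with $v_i/i\to v$. Dividing the second inequality of (12) by $i$ shows that every cluster point of a sequence $\xi_i\in C_{v_i}$ lies in $K_v$. Therefore
$$\operatorname{dist}(z,K_v)\le\liminf_i\operatorname{dist}(z,C_{v_i}),$$
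and $\mathbb E\operatorname{dist}^2(z,K_v)\le B$.

In particular, the support function $\sigma_K$ is finite on $\Sigma$, and hence on $\mathcal H$. The seminorm $\rho(u)=(\sigma_K(u)+\sigma_K(-u))/2$ satisfies $\partial\rho(v)\supseteq(K_v-K_{-v})/2$. The claim follows from the symmetry of $z$. $\square$

The second lemma turns a Gaussian average at each signal into the deterministic inequality (8).

**Lemma 3.6.** *Let $B>0$, and let $\rho$ be a seminorm on $\mathcal H$ with $\mathbb E\operatorname{dist}(z,\partial\rho(v))\le\sqrt B$ for all $v\in\Sigma$. Then a positive multiple of $\rho^\Sigma$ satisfies (8) with $\Gamma=\Sigma^{(\lceil B/\varepsilon^2\rceil+4)}$.*

**Proof.** We may assume $\mathcal H\neq\{0\}$. Put $m=\lceil B/\varepsilon^2\rceil+1$. Let $G:\mathcal H\to\mathbb R^m$, $g\in\mathbb R^m$ and $g_0\in\mathbb R$ be standard Gaussian, independent of each other and of $z$. Then
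$$\eta:=\mathbb E\|g\|\ge\sqrt{m-1}\ge\sqrt B/\varepsilon.$$
Fix $v\in\Sigma$ and define
$$\psi(w)=\max_{\xi\in\partial\rho(v)}\langle\xi,w\rangle,\qquad a(G)=\min_{\|w\|=1}\big(\|Gw\|+\psi(w)\big).$$

Gordon's comparison [22, lemma 3.1] states that, for thresholds $t_w$ indexed by unit vectors,
$$\mathbb P(\|Gw\|+g_0\ge t_w\ \forall w)\ge\mathbb P(\|g\|-\langle z,w\rangle\ge t_w\ \forall w).$$
Take $t_w=t-\psi(w)$, and note that $\psi(w)-\langle z,w\rangle\ge-\operatorname{dist}(z,\partial\rho(v))$. It follows that $a(G)+g_0$ stochastically dominates $\|g\|-\operatorname{dist}(z,\partial\rho(v))$. Hence
$$\mathbb Ea(G)\ge(1-\varepsilon)\eta.\tag{13}$$

Now let $v+h=\sum_iu_i$ with $u_i\in\Sigma$, and put
$$\Lambda\alpha=\Big(\sum_i\alpha_iGu_i,\ \sum_i\alpha_i\rho(u_i)\Big)\in\mathbb R^{m+1}.$$
If $\alpha\ge0$ and $\Lambda\alpha=\Lambda\mathbf1$, then
$$a(G)\|h_\alpha\|\le\|Gh_\alpha\|+\rho(v+h_\alpha)-\rho(v)\le\|Gh\|+\sum_i\rho(u_i)-\rho(v).$$
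Consequently,
$$a(G)N_\Gamma(h)\le\|Gh\|+\sum_i\rho(u_i)-\rho(v).$$
For $a(G)>0$ this is lemma 3.2. For $a(G)\le0$ it follows from the case $\alpha=\mathbf1$ and $N_\Gamma(h)\ge\|h\|$.

Take expectations, using (13) and $\mathbb E\|Gh\|=\eta\|h\|$. The infimum over decompositions then gives (8) for $R=\rho^\Sigma/\eta$. $\square$

**Proof of theorem 3.4.** Part (a) follows from lemmas 3.5, 3.6 and 3.1, since
$$2(\lceil B/\varepsilon^2\rceil+4)\le18(k+\log M)/\varepsilon^2.$$
For a dictionary, take $k=s$ and $M=\binom ps$. Then $k+\log M\le2s\log(ep/s)$.

For a transform, let $P$ be the orthogonal projector onto $(\ker W)^\perp$. The model $P\Sigma_s\subseteq\Sigma_s$ has the same parameters $k$ and $M$. Let $R'$ and $\Gamma'$ be given for this model by lemmas 3.5 and 3.6. Set $R=R'\circ P$ and $\Gamma=\Gamma'+\ker W$.

Write $a=\|h-Ph\|$ and $b=N_{\Gamma'}(Ph)\ge\|Ph\|$. Distribute $h-Ph$ among the terms of a decomposition of $Ph$ in proportion to their norms. This shows that $N_\Gamma(h)\le\sqrt{a^2+b^2}$, so
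$$(1-\varepsilon)N_\Gamma(h)-\|h\|\le\sqrt{a^2+b^2}-\sqrt{a^2+\|Ph\|^2}-\varepsilon b\le(1-\varepsilon)b-\|Ph\|.$$
Thus (8) passes from $R'$ to $R$, and lemma 3.1 applies. $\square$

**Remark 1.** The set $\Sigma^{(j)}$ is a union of at most $M^j$ subspaces of dimension at most $jk$. Take $\varepsilon=1/2$ and use the RIP estimate of [23]. Then $C(k+\log M)^2$ normalized Gaussian or random-sign measurements give (5) with high probability, simultaneously for all $v\in\Sigma$. Neither the ambient dimension nor the angles between the subspaces enter.

### 3.3. The image gradient

**Theorem 3.7.** *Let $W=\nabla$, $n=4^J$ and $\sqrt n\le s\le n$. Then (7) is a surrogate of order $C\varepsilon^{-2}s\log(en/s)$.*

**Proof.** Let $v\in\Sigma_s$. For $a\in[J]$, let $\phi_a(x)$ be the fraction of pixels $y$ with $v_y\ne v_x$ in the dyadic square of side $2^a$ containing $x$.

Join each such pair $(x,y)$ by a horizontal path followed by a vertical one. This path crosses a jump of $v$, and each edge is used by at most $2^{3a}/2$ pairs. Hence
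$$\sum_x\phi_a(x)\le\min(s2^a,n).$$
Since $0\le\phi_a\le1$, the image $\phi=\sum_a2^{-a/2}\phi_a$ satisfies
$$\|\phi\|^2\le2\sum_{a\le b}2^{-(a+b)/2}\min(s2^a,n)\le7\sum_{a\ge1}\min(s,n2^{-a})\le14B_s.$$

When $h$ is added to $v$, the term $|v_x-v_y|$ increases by $|h_x-h_y|$ if $v_x=v_y$. Otherwise it changes by at least $|h_x-h_y|-2|h_x|-2|h_y|$. Summing with the weights in (7), we obtain
$$\mathrm{TV}_{1/2}(v+h)-\mathrm{TV}_{1/2}(v)\ge\mathrm{TV}_{1/2}(h)-4\|\phi\|\|h\|.$$
Therefore
$$R(h)\le R(v+h)-R(v)+\varepsilon\|h\|.\tag{14}$$

Next expand $h$ in the orthonormal Haar basis. A wavelet $\psi$ on a square $Q$ of side $b_\psi$ has $\|\nabla\psi\|_0\le6b_\psi$. As it has mean zero, its coefficient obeys
$$|c_\psi|\le b_\psi^{-3}\sum_{x,y\in Q}|h_x-h_y|.$$
There are three wavelets per square, so $\sum_\psi\sqrt{b_\psi}\,|c_\psi|\le3\,\mathrm{TV}_{1/2}(h)$.

We now use the weighted block argument of [24]. Put $\tau=6400B_s/\varepsilon^2\ge\nu$. Sort the wavelets by decreasing $|c_\psi|/\sqrt{b_\psi}$. Cut the list into blocks whose sums of $b_\psi$ lie in $[\tau,2\tau)$, allowing the last sum to be smaller. Put the constant term in the first block.

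This writes $h=\sum_ih_i$ with $h_i\in\Gamma:=\Sigma_{12\tau}$. Each ratio $|c_\psi|/\sqrt{b_\psi}$ in block $i+1$ is at most the $b_\psi$-weighted average of the ratios in block $i$. So
$$\|h_{i+1}\|\le\sqrt{2/\tau}\sum_{\psi\in\text{block }i}\sqrt{b_\psi}\,|c_\psi|.$$
It follows that
$$N_\Gamma(h)\le\|h\|+5\tau^{-1/2}\,\mathrm{TV}_{1/2}(h)=\|h\|+R(h).$$
Together with (14), this gives (8), and lemma 3.1 applies. $\square$

## 4. Lower bounds

We repeatedly use the following observation. Let $v$ maximize a convex function $R$ on a finite set, and let $v+h\ne v$ lie in the convex hull of that set. Then $R$ fails at $v$ for the projector
$$A_h=I-\frac{hh^\top}{\|h\|^2},\qquad\text{and}\qquad\delta(A_h,\Sigma)=\sup_{0\ne u\in\Sigma}\frac{\langle u,h\rangle^2}{\|u\|^2\|h\|^2}.\tag{15}$$

### 4.1. The image gradient

**Theorem 4.1.** *Let $W=\nabla$, $n=4^J$ and $\sqrt n\le s\le n$. Every convex $R$ fails at some $v\in\Sigma_s$ for a matrix $A$ satisfying*
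$$\delta_t(A)\le\frac{288\,t}{s\log(en/s)}\qquad\text{for all }t\ge s.$$

**Proof.** Let $w$ be the least power of two with $w\ge n/s$. It divides $\nu$. Let $v_a$, $a\in\mathbb Z/2w\mathbb Z$, be the horizontal shifts of the pattern of vertical stripes of width $w$ with alternating values $0$ and $1$. Each has at most $n/w\le s$ jumps.

Choose $a$ maximizing $R(v_a)$. Put $h=\mathbb Ev_{a+b}-v_a$, where $b\in[w]$ is random with $\mathbb P(b\ge r)=r^{-1/2}$ for $r\in[w]$. In the $r$th column of each stripe, $h=\pm r^{-1/2}$, with signs alternating between stripes. Hence
$$\|h\|^2=\frac nw\sum_{r\le w}\frac1r\ge\frac s2\log(1+n/s)\ge\frac{B_s}4.$$

Along a row, $h$ sums to zero over each full period. An interval shorter than a period meets at most three stripes. So every row interval $I$ satisfies $|\sum_Ih|\le6\sqrt{|I|}$.

For $u\in\Sigma_t$, the rows split into at most $t+\nu\le2t$ intervals on which $u$ is constant. The Cauchy–Schwarz inequality gives $\langle u,h\rangle^2\le72t\|u\|^2$. Now apply (15). $\square$

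### 4.2. Tight frames and invertible transforms

We construct a subspace with exponentially many sparse vectors, in which small supports nevertheless carry few independent vectors. The sparse vectors are signed versions of the even covers of random hypergraphs studied in [25]. For a subspace $X$, write $X_T=\{x\in X:\operatorname{supp}x\subseteq T\}$. Put $\kappa=2^{-17}$.

**Lemma 4.2.** *For every even $\ell\ge2$, there are integers $p_0\le2^{48}\ell^{49}$ and $d$ with $c\ell\le d\le\ell$, a subspace $X\subseteq\mathbb R^{p_0}$, and a linear map $\varphi:\mathbb R^{p_0}\to\mathbb R^d$ with the following properties.*

(a) *$\dim X_T\le|T|/(\kappa\ell)$ whenever $|T|\le\ell^2$.*

(b) *For every $\omega\in\{0,1\}^d$, some $x_\omega\in X$ has $\|x_\omega\|_0=\ell$ and $\varphi(x_\omega)=\omega$.*

**Proof.** Put $q=(4\ell^2)^6$ and $\theta=256/(\ell q)^2$. We use the following terms.

- A *tile* is an element $(i,a_1,\dots,a_4)$ of $[\ell]\times[q]^4$. Its *position* is $i$. Its *sign* is positive if $i\le\ell/2$ and negative otherwise.
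- The *ports* of this tile are the four pairs $(j,a_j)$. We call $a_j$ the label of the port.
- A *word* is a set of tiles, one at each position, in which every port that occurs belongs to exactly one tile of each sign.

*Step 1: a random word is spread out.* A uniform random word $\mathbf w$ is obtained independently in each coordinate $j\in[4]$. One matches the positive and negative positions uniformly, and gives the pairs distinct uniform labels.

Fix a set $T$ of $t$ tiles contained in some word. Suppose that $b\le t/2$ labels occur twice in its $j$th coordinate. In terms of falling factorials, the probability that $\mathbf w$ agrees with $T$ in that coordinate is at most
$$\frac1{(\ell/2)_b\,(q)_{t-b}}\le\Big(\frac{2e}\ell\Big)^b\Big(\frac2q\Big)^{t-b}\le\Big(\frac{4e}{\ell q}\Big)^{t/2}.$$
Since $16e^2<128$, every set $T$ of tiles satisfies
$$\mathbb P(T\subseteq\mathbf w)\le(\theta/2)^{|T|}.\tag{16}$$
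In particular, the number $N$ of words is at least $(2/\theta)^\ell$.

Independently of $\mathbf w$, form $\mathcal T$ by keeping each tile with probability $\theta$. Summing (16) over the subsets of $T$ gives
$$\mathbb P(T\subseteq\mathcal T\cup\mathbf w)\le(2\theta)^{|T|}.\tag{17}$$

*Step 2: bad sets are unlikely.* In a set $T$ of tiles, join two tiles if they share a port that belongs to no other tile of $T$. Call $T$ *bad* if

- $1\le|T|\le\ell^2$;
- no port belongs to exactly one tile of $T$;
- every connected component has fewer than $\kappa\ell$ tiles.

Call a set *good* if it has no bad subset.

We count bad sets with component sizes $t_1,\dots,t_r$ and total size $t$. Order the tiles in each component. In a component of size $t_i$, there are at most $\ell^{t_i}$ choices of positions. In each of the four coordinates, the ports belonging to exactly two tiles define a partial matching of the component. There are at most $2^{t_i}t_i^{t_i/2}$ such matchings.

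Suppose that $b$ of the $4t$ tile–port incidences remain unmatched. They can be partitioned into ports in at most $(4\ell^2)^b=q^{b/6}$ ways. Each of these ports has at least three incidences, so all ports can be labelled in at most $q^{(4t-b)/2+b/3}$ ways. The product of these two bounds is $q^{2t}$.

Each bad set has been counted at least $\prod_it_i!$ times. By (17), the expected number of bad subsets of $\mathcal T\cup\mathbf w$ is at most $\sum_{r\ge1}\zeta^r$, where
$$\zeta=\sum_{1\le t<\kappa\ell}\frac{(32\,\ell\,t^2q^2\theta)^t}{t!}\le\sum_{1\le t<\kappa\ell}\Big(\frac{2^{13}e\,t}\ell\Big)^t\le\sum_{t\ge1}4^{-t}=\frac13.$$
Thus $\mathcal T\cup\mathbf w$ is good with probability at least $1/2$.

Let $Z$ be the number of words contained in $\mathcal T$. Conditioning on each word in turn gives
$$\mathbb E\big[Z\,1_{\{\mathcal T\text{ good}\}}\big]=N\theta^\ell\,\mathbb P(\mathcal T\cup\mathbf w\text{ good})\ge2^{\ell-1}.$$
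Fix a good $\mathcal T$ containing at least $2^{\ell-1}$ words. Put $p_0=|\mathcal T|\le\ell q^4=2^{48}\ell^{49}$.

*Step 3: proof of (a).* Define $X\subseteq\mathbb R^{\mathcal T}$ by one equation for each port:
$$\sum_{\tau\text{ containing the port}}\operatorname{sign}(\tau)\,x_\tau=0.$$
The indicator of every word in $\mathcal T$ lies in $X$.

We use induction on $|T|$. We may assume that $T$ is nonempty and equals the union of the supports of the vectors in $X_T$. Then no port belongs to exactly one tile of $T$. As $T$ is not bad, it has a component $U$ with $|U|\ge\kappa\ell$.

For $x\in X_T$, the equations force $|x_\tau|$ to be constant on $U$. Hence $\dim X_T\le1+\dim X_{T\setminus U}$, which proves (a).

*Step 4: proof of (b).* Apply (a) to the difference of the indicators of two distinct words. It shows that the words differ in at least $\kappa\ell/2$ positions.

Give the tiles independent uniform bits, so that each word spells a string in $\{0,1\}^\ell$. Two distinct words spell the same string with probability at most $2^{-\kappa\ell/2}$. By a union bound, some choice of bits makes $\lceil2^{\kappa\ell/4}\rceil$ of the words spell distinct strings.

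Let $d\ge1$ be the largest size of a set of positions on which these strings realize all binary patterns. The Sauer–Shelah lemma [26] gives
$$2^{\kappa\ell/4}\le\sum_{i\le d}\binom\ell i\le(e\ell/d)^d,$$
so $d\ge c\ell$. For each position $i$ in such a set, let $\varphi_i(x)$ be the sum of $x_\tau$ over the tiles at position $i$ whose bit is one. This proves (b). $\square$

We next rescale the coordinates. For a subspace $E\subseteq\mathbb R^K$, let $I(E)$ be the set of indices that occur as the last nonzero coordinate of a vector in $E$. Then $|I(E)|=\dim E$.

Put $D_L=\operatorname{diag}(L,L^2,\dots,L^K)$. An echelon basis $(b_i)_{i\in I(E)}$ of $E$, with last nonzero entries equal to one, satisfies $L^{-i}D_Lb_i\to e_i$. Therefore, in the sense of orthogonal projectors,
$$D_LE\longrightarrow\operatorname{span}\{e_i:i\in I(E)\}\qquad(L\to\infty).\tag{18}$$

**Lemma 4.3.** *Let $F\subseteq[K]$ consist of $d\geq1$ consecutive indices. Suppose that a subspace $Y\subseteq\mathbb R^K$ contains, for each $\omega\in\{0,1\}^F$, a vector $y_\omega$ that equals $\omega$ on $F$ and vanishes after $F$. Let $\mathcal E$ be a finite family of subspaces of $Y$. For all large $L$, every convex $R$ on $D_LY$ fails at some $D_Ly_\omega$ for an operator $A$ with*
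$$\delta(A,D_LE)\le\frac{|I(E)\cap F|+1}d\qquad\text{for all }E\in\mathcal E.$$

**Proof.** Let $v=D_Ly_\omega$ maximize $R$ among these $2^d$ vectors. For $i\in F$, let $\omega^i$ be $\omega$ with its $i$th bit flipped, and put
$$g_i=L^{-i}D_L(y_{\omega^i}-y_\omega).$$
The restriction of $g_i$ to $F$ is $\pm e_i$. For each fixed $\omega$, we have $g_i\to\pm e_i$ as $L\to\infty$. If $L\ge2$, then $\sum_iL^{-i}\le1$, and convexity gives
$$R\Big(v+\sum_{i\in F}\alpha_ig_i\Big)\le R(v)\qquad(0\le\alpha_i\le1).\tag{19}$$

Take $A=A_h$ with $h=\sum_{i\in F}g_i$. By (15) and (18), $\delta(A_h,D_LE)\to|I(E)\cap F|/d$. There are finitely many pairs $(\omega,E)$, so the required size of $L$ does not depend on $R$. $\square$

**Theorem 4.4.** *The following statements hold.*

(a) *For every $s\ge4$, there is a tight frame $W$ with at most $s^{49}$ rows such that every convex $R$ fails at some $v\in\Sigma_s$ for a matrix $A$ with*
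$$\delta_t(A)\le Ct/s^2\qquad\text{for all }t\ge s.$$

(b) *The same holds for some invertible $W$ of size at most $s^{49}$, and hence for the synthesis model of $D=W^{-1}$.*

(c) *For every $d\ge1$, there is a union $\Sigma$ of at most $2^d$ lines such that every convex $R$ fails at some $v\in\Sigma$ for a matrix $A$ with $\delta(A,\Sigma^{(j)})\le(j+1)/d$ for all $j\ge1$.*

Thus the order in theorem 3.3 is optimal in the worst case, and the order in theorem 3.4(b) is optimal up to its logarithm. The term $\log M$ in theorem 3.4(a) is also necessary.

**Proof.** Let $\ell$ be the largest even integer not exceeding $s/2$, so that $\ell\ge s/4$. Take $X$ and $\varphi$ from lemma 4.2, and let $F=\{p_0+1,\dots,p_0+d\}$.

(a) Apply lemma 4.3 to
$$Y=\{(x,\varphi(x)):x\in X\},\qquad E_T=\{(x,\varphi(x)):x\in X_T\},\qquad y_\omega=(x_\omega,\omega).$$
Let the columns of $W$ be an orthonormal basis of $D_LY$. Then $W$ is a tight frame with $p_0+d\le s^{49}$ rows, and it identifies $\mathbb R^n$ isometrically with $D_LY$.

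Each $D_Ly_\omega$ has at most $\ell+d\le s$ nonzero entries. Moreover, $W\Sigma_t$ lies in the union of the spaces $D_LE_T$ with $|T|\le t$. For $s\le t\le\ell^2$, the two lemmas give
$$\delta_t(A)\le\frac{t/(\kappa\ell)+1}d\le\frac{Ct}{s^2}.$$
For $t>\ell^2$, the projector $A$ satisfies $\delta_t(A)\le1\le16t/s^2$.

(b) Choose a matrix $H$ with kernel $X$, and put
$$Y=\{(x,\varphi(x),Hx):x\in\mathbb R^{p_0}\},\qquad y_\omega=(x_\omega,\omega,0).$$
Let $E_T\subseteq Y$ correspond to $\operatorname{supp}x\subseteq T$. Identify $D_LY$ isometrically with $\mathbb R^{p_0}$, and let $W$ send $D_L(x,\varphi(x),Hx)$ to $x$.

Then $W$ is invertible and $\Sigma_t=\bigcup_{|T|\le t}D_LE_T$. A vector of $E_T$ whose last nonzero coordinate lies in $F$ has $Hx=0$. So $|I(E_T)\cap F|\le\dim X_T$, and we conclude as in (a).

(c) Take $Y=\mathbb R^d$, $F=[d]$ and $y_\omega=\omega$. Let $\mathcal E$ consist of the spans of all subsets of $\{0,1\}^d$. Lemma 4.3 gives the claim for $\Sigma=\bigcup_\omega\mathbb R D_L\omega$. $\square$

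### 4.3. Gaussian measurements

The operator in theorem 4.4 is chosen after the regularizer. A separation also occurs for a random operator that is independent of it.

**Theorem 4.5.** *The frame in theorem 4.4(a) can be chosen so that the following holds whenever $C\log s\le m\le cs$ and $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries.*

(a) *With probability at least $1-3e^{-cm}$, we have $\delta_{2s}(A)\le1/2$, so that (3) holds.*

(b) *For every convex $R$, there is $v\in\Sigma_s$ at which $R$ fails with probability at least $1-3e^{-cm}$.*

**Proof.** By the choice of constants, we may assume $2s\le\ell^2$ and $m\le d/4$. Write $A=GW$, where $G$ has $p_0+d\le s^{49}$ columns and independent $N(0,1/m)$ entries.

For $|T|\le2s$, we have $\dim E_T\le8/\kappa$. By [27], since $m\ge C\log s$, the matrix $G$ has ordinary RIP constant at most $1/3$ at order $8/\kappa$ with probability at least $1-2e^{-cm}$. On this event, (18) gives $\delta_{2s}(A)\le1/2$ for all large $L$.

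Next fix $\omega$, which determines the signs in the limits $g_i\to\pm e_i$. By Wendel's theorem [28], the origin fails to be interior to the convex hull of the $d$ vectors $\pm Ge_i$ with probability
$$2^{-d+1}\sum_{i<m}\binom{d-1}i\le e^{-(d-1)/8}\le e^{-3m/8}.$$
Outside this event, for all large $L$, some convex combination $h$ of the $g_i$ has $Gh=0$. The $g_i$ are linearly independent, so $h\ne0$. By (19), every convex $R$ whose maximum over the $2^d$ vectors is attained at $D_Ly_\omega$ then fails there.

There are finitely many pairs $(m,\omega)$. By Fatou's lemma, one deterministic value of $L$ gives all the stated probabilities. $\square$

**Remark 2.** The scope of the lower bounds is as follows.

- Independence of $R$ from $A$ is essential. If $A$ is injective on $\Sigma$, the equality case of the triangle inequality shows that $\rho^\Sigma$ with $\rho(u)=\|Au\|$ never fails on $\Sigma$ for that $A$.
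- The frames of theorem 4.4 are worst-case examples, with rows of very unequal norms. If the columns of $WW^\top$ have boundedly many nonzero entries, as for a one-level Haar tight frame, then [7] already gives recovery at order $O(s)$.

## 5. Conclusion

Under the RIP on the analysis model itself, the zero norm needs order $2s$. A convex regularizer independent of the forward operator needs order $\Theta(s\log(en/s))$ for the image gradient in the range treated here, and order $\Theta(s^2)$ for the worst tight frames. It never needs more than $O(s^2\log(ep/s))$. In this setting the zero norm therefore has an advantage over all convex regularizers, and that advantage is at most quadratic in the order, up to a logarithm.

Several questions remain open. We do not know whether the logarithm is needed for general transforms, or whether the number of measurements in remark 1 can be reduced to $O(k+\log M)$. We have not given efficient algorithms for the regularizers of theorems 3.3 and 3.4, and we have not verified the RIP for tomographic projection matrices.
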